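# STATIONARY POINTS, ERROR BOUNDS AND MATRIX SPLITTING FOR QUADRATIC PROGRAMS WITH A NOISY HESSIAN OVER AN ARBITRARY POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function is minimized over a polyhedron $X\subseteq\Re^n$. Its Hessian is $M_0+W$, where $\mu I\preceq M_0\preceq\bar\mu I$ and $W$ is a Gaussian symmetric matrix with limiting spectrum $[-2,2]$. The other data are deterministic, and the origin is not stationary. Let $\omega\sqrt n$ bound the Gaussian width of the directions of $X$. If $\mu>2\omega$, then, outside an exponentially unlikely event, every stationary point has index at most one and their expected number is $O(\sqrt n)$, however many faces $X$ has. If $\mu>(3\omega+\sqrt{4-3\omega^2})/2$, a value below the convexity threshold $2$ when $\omega<1$, then the stationary point is unique outside such an event. The local error bound of Luo and Tseng then holds with a constant independent of $n$ and $X$, and regular matrix splitting algorithms converge to the global minimizer. Over the class of all polyhedra, this threshold and the order $\sqrt n$ are both sharp.

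**Key words.** nonconvex quadratic program, error bound, matrix splitting, Gaussian width, Kac–Rice formula

**AMS subject classifications.** 90C20, 90C33, 60B20

## 1. Introduction.

Let $X$ be a nonempty polyhedron in $\Re^n$, let $q\in\Re^n$, and let $M$ be a symmetric matrix. We study the problem

$$\text{minimize } f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle\quad\text{subject to }x\in X. \tag{1.1}$$

Its stationary set $X^*$ consists of the zeros of $R(x)=x-[x-Mx-q]^+$, where $[\cdot]^+$ is the projection onto $X$.

Luo and Tseng [LuT92] proved three facts that require no convexity. Suppose $X^*\neq\emptyset$. First, $X^*$ has finitely many components, and $f$ is constant on each. Second, $d(x,X^*)\le\tau\|R(x)\|$ for some $\tau$ and all $x\in X$ with sufficiently small residual. Third, if $f$ is bounded below on $X$, then matrix splitting algorithms with a regular Q-splitting converge linearly to a point of $X^*$.

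The quantities in these results depend heavily on $X$. There may be exponentially many components, $\tau$ is a Hoffman constant involving the constraint matrix, and the limit need not be optimal. When $M$ is positive definite the polyhedron plays no role: the solution is unique and $\tau$ depends on $M$ alone [Pan87]. We ask: *does this independence of the polyhedron survive when convexity is destroyed by noise?*

Throughout,

$$M=M_0+W,\qquad 0\prec\mu I\preceq M_0\preceq\bar\mu I, \tag{1.2}$$

where $W$ is symmetric with independent entries $W_{ij}\sim N(0,(1+\delta_{ij})/n)$, $i\le j$. The data $X,q,M_0$ are deterministic. If $M_0=\mu I$ and $\mu<2$, then a fixed fraction of the eigenvalues of $M$ are negative for large $n$. We assume that $\bar x=[-q]^+\neq0$, which says that the origin is not stationary. (Otherwise it is the only stationary point whenever $\langle x,Mx\rangle>0$ on $X\setminus\{0\}$.) With $g$ a standard Gaussian vector, put

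$$\omega(X)=\frac1{\sqrt n}\,\mathbb E\sup_{x\in X\setminus\{0\}}\frac{\langle g,x\rangle}{\|x\|},\qquad \mu_*(\omega)=\frac{3\omega+\sqrt{4-3\omega^2}}2 .$$

For $0\le\omega<1$ we have $2\omega<\mu_*(\omega)<2$.

We prove three results for polyhedra with $\omega(X)\le\omega$. The first two hold outside an event of exponentially small probability, with constants depending only on $\mu,\bar\mu,\omega$.

(i) If $\mu>2\omega$, every stationary point has index at most one, their expected number is $O(\sqrt n)$, and one may take $\tau=O(\sqrt n)$ in probability.

(ii) If $\mu>\mu_*(\omega)$, the stationary point is unique and one may take $\tau=O(1)$. Matrix splitting converges to the global minimizer, at an asymptotic rate bounded in terms of these constants and those of the splitting.

(iii) If $\omega>0$ and $\mu<\mu_*(\omega)$, some polytopes carry on the order of $\sqrt n$ local minimizers with probability close to one.

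For example, every polyhedron in standard form $\{x\ge0,\ Ex=d\}$ has $\omega(X)\le1/\sqrt2$. So (i) applies to all of them when $\mu>\sqrt2$, and (ii) when $\mu>(3+\sqrt5)/\sqrt8\approx1.851$.

The earlier work known to us concerns particular feasible sets. Kac–Rice methods detect the passage from many stationary points to few on a sphere [FyL14] and on products of spheres [HuS23]. For the orthant with $M_0=\mu I$, problem (1.1) describes Lotka–Volterra equilibria. There, uniqueness for constant $q<0$ was predicted down to $\mu=\sqrt2$ in [Bun17], Kac–Rice computations at a physical level of rigor appear in [RRBB23], and the rigorous analysis in [AHMN23] requires $\mu>2$. Uniqueness for indefinite sparse estimation problems is obtained in [LoW17] from restricted strong convexity. We know of no earlier count of stationary points in model (1.2) that is uniform over all polyhedra.

Several of our tools are borrowed. Gaussian comparison over a cone is used in [MoR16]. The substitution $w=Wx+bx$ below is the Onsager correction of approximate message passing (see [AHMN23]), and the condition $S<1$ is the de Almeida–Thouless condition of spin glass theory. The tiling of $\Re^n$ by faces and normal cones underlies Steiner formulas [McT14]. What is new is that these combine into an estimate from which the polyhedron disappears.

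Section 2 proves that estimate. Section 3 derives (i) and (ii), §4 proves (iii), and §5 lists what remains open.

We use the following notation. For $x\in X$, let $F$ be the face containing $x$ in its relative interior, $L=L(x)$ the subspace parallel to $F$, and $N_F$ the normal cone there. Thus $x\in X^*$ if and only if $\nu=-Mx-q\in N_F$. We write $P_L$ for the orthogonal projection onto $L$ and $M_L$ for the compression of $M$ to $L$. If $L=\{0\}$, then $\det M_L=1$ and $\|M_L^{-1}\|=0$. A stationary point is *nondegenerate* if $\nu\in\operatorname{ri}N_F$ and $M_L$ is nonsingular. Its *index* is the number of negative eigenvalues of $M_L$. The density of $N(0,s^2I)$ on $\Re^n$ is $p_s$.

## 2. Stationary points over an arbitrary polyhedron.

In this section nothing is assumed about $\omega(X)$. Fix $\kappa\in(0,1]$ and let $n\ge4/\kappa^2$. The positive constants $c,K$, and those implicit in $O(\cdot)$, depend only on $\mu,\bar\mu,\kappa$ and may change from line to line. For $x\ne0$ put

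$$s=\frac{\|x\|}{\sqrt n},\qquad\theta=\frac{\langle x,Wx\rangle}{\|x\|^2},\qquad m=\mu+\theta,\qquad\eta=\frac{\|Wx-\theta x\|}{\|x\|}.$$

Let $X^*_\kappa$ be the set of stationary points with $m\ge\kappa$.

For $x\in X^*$, adding $\langle Mx+q,\bar x-x\rangle\ge0$ to $\langle\bar x+q,x-\bar x\rangle\ge0$ gives

$$\langle x,Mx\rangle+\|\bar x\|^2\le(\|M\|+1)\|x\|\,\|\bar x\|. \tag{2.1}$$

Scale $X$ and $q$ so that $\|\bar x\|=\sqrt n$. By (2.1), there are constants $s_1,s_2>0$ such that every point of $X^*_\kappa$ has $s_1\le s\le s_2$ whenever $\|W\|\le3$.

**LEMMA 2.1.** *Let $\Sigma$ be a compact set of vectors of common norm $\beta\le1$, let $\phi$ be continuous on $\Sigma$, and let $\varepsilon>0$. With probability at least $1-e^{-n\varepsilon^2/4}$,*

$$\min_{d\in\Sigma}\{\phi(d)+\langle d,Wd\rangle\}\ge\mathbb E\min_{d\in\Sigma}\{\phi(d)+2\beta\langle g,d\rangle/\sqrt n\}-\varepsilon .$$

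*Proof.* The variance of $\langle d,Wd\rangle-\langle d',Wd'\rangle$ is $4(\beta^4-\langle d,d'\rangle^2)/n\le4\beta^2\|d-d'\|^2/n$. The Sudakov–Fernique inequality [AdT07, Thm. 2.2.3] therefore compares the expected minima. Each $\langle d,Wd\rangle$ has variance at most $2/n$, so Gaussian concentration gives the claim. □

In particular $\mathbb P(\|W\|>3)\le2e^{-n/4}$.

For a subspace $L$ and $b<\mu$, write $A=(M_0)_L$ and

$$G(b)=\tfrac1n\operatorname{tr}(A-bI)^{-1},\qquad S(b)=\tfrac1n\operatorname{tr}(A-bI)^{-2}=G'(b).$$

The next lemma starts from a known duality for characteristic polynomials [BrH01], [Des09], whose short proof we include.

**LEMMA 2.2.** *If $G=G(b)$ and $S=S(b)<1$, then*

$$\mathbb E(\det M_L)^2\le(1-S)^{-3}\det(A-bI)^2\exp\Big(nb^2-\frac{n(b-G)^2}{1+S}\Big).$$

*Proof.* Let $\alpha_j$ be the eigenvalues of $A$. For $(\zeta,v)\in\Re\times\Re^5$ consider the polynomial

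$$\Pi=\prod_j\big((\alpha_j-\zeta)^2-\|v\|^2\big)=\prod_j(\alpha_j-z_+)(\alpha_j-z_-),\qquad z_\pm=\zeta\pm\|v\|.$$

Averaging an orthogonally invariant polynomial in $A$ over the perturbation $W_L$ amounts to applying $e^{\mathcal L/n}$. Here $\mathcal L=\sum_j\partial_j^2+\sum_{i<j}(\partial_i-\partial_j)/(\alpha_i-\alpha_j)$ is the radial Laplacian on symmetric matrices. On functions of $z_\pm$, the Laplacian $\nabla^2$ of $\Re^6$ satisfies

$$\tfrac14\nabla^2=\tfrac12(\partial_+^2+\partial_-^2)+2(\partial_+-\partial_-)/(z_+-z_-).$$

With $u_j^\pm=1/(\alpha_j-z_\pm)$, direct differentiation gives

$$\mathcal L\Pi=-\tfrac14\nabla^2\Pi=\Pi\Big(2\sum_ju_j^+u_j^--\sum_{i<j}(u_i^+u_j^++u_i^-u_j^-)\Big).$$

Hence $e^{\mathcal L/n}\Pi=e^{-\nabla^2/4n}\Pi$. Evaluating at $(\zeta,v)=0$ yields$$\mathbb E(\det M_L)^2=\mathbb E\prod_j\big((\alpha_j-\mathrm i\xi_0)^2+\|\xi\|^2\big),\qquad(\xi_0,\xi)\sim N(0,I_6/2n).$$

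Shift the contour so that $\mathrm i\xi_0$ becomes $b+t+\mathrm i\xi_0$, with $t$ real. This multiplies the modulus of the Gaussian weight by $e^{n(b+t)^2}$. Apply $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$ with $z=(t+\mathrm i\xi_0\pm\mathrm i\|\xi\|)/(\alpha_j-b)$. We obtain the upper bound

$$\det(A-bI)^2\,e^{n[(b+t)^2-2Gt+St^2]}\;\mathbb E\,e^{nS(\xi_0^2+\|\xi\|^2)}.$$

The expectation equals $(1-S)^{-3}$. Take $t=-(b-G)/(1+S)$. □

Now let $x\in X\setminus\{0\}$ have $m\ge\kappa$, and take $L=L(x)$. The function $b+G(b)$ increases on $(-\infty,\mu)$ from $-\infty$ to a limit at least $\mu>-\theta$. So there is a unique $b_*<\mu$ with

$$\theta+b_*+G(b_*)=0 .$$

Write $G_*=G(b_*)$, $S_*=S(b_*)$, and

$$a_*=\mu-b_*=m+G_*,\qquad\Delta=b_*-G_*,\qquad\Gamma=|\Delta|+|\eta^2+G_*^2-1|.$$

Since $G_*\le1/a_*$ and $S_*\le G_*/a_*$, we have

$$\kappa\le a_*\le m+1,\qquad S_*\le1-m/a_*\le1/(1+\kappa). \tag{2.2}$$

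Thus positivity of $m$ forces $S_*<1$ on every face of every polyhedron. The rest of the section rests on this observation.

If $L\neq\{0\}$, let $e$ be a unit vector in $L$ parallel to $P_Lx$ (a fixed one if $P_Lx=0$), and let $L'=L\cap e^\perp$. Then $L'\perp x$. Let $D(L)$ be the largest value of $(\mathbb E(\det M_V)^2)^{1/2}$ over subspaces $V\subseteq L$ of codimension at most two.

**LEMMA 2.3.** *For every $x\in X\setminus\{0\}$ and every $y$,*

$$\mathbb E\big[(\det M_L)^2\,1_{\|W\|\le3}\mid Wx=y\big]\le K\,D(L)^2 .$$

*Proof.* The case $\dim L\le1$ is immediate. Otherwise put $u=P_{L'}Me$. Expanding along $e$,

$$\det M_L=\langle e,Me\rangle\det M_{L'}-\|u\|^2\det M_{L'\cap u^\perp},$$

where the last term vanishes if $u=0$. The block $W_{L'}$ is independent of $(Wx,We)$. Both coefficients are determined by $We$ and are at most $K$ in modulus when $\|W\|\le3$. Condition on $(Wx,We)$ and use the definition of $D(L)$. □

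The following estimate is the main step.

**LEMMA 2.4.** *Let $\chi(x,W)\in\{0,1\}$ be Borel, and let $\varepsilon\in[0,1]$. Suppose that $\chi=0$ whenever $\Gamma<\varepsilon$, and that*

$$\mathbb E\big[\chi\,|\det M_L|\,1_{\|W\|\le3}\mid Wx=y\big]\le\pi_0D(L) \tag{2.3}$$

*for all $x\in X\setminus\{0\}$ and $y$ with $m\ge\kappa$. Then*

$$\mathbb E\Big[1_{\|W\|\le3}\sum_{x\in X^*_\kappa}\chi(x,W)\Big]\le K\pi_0\sqrt n\,e^{-c\varepsilon^2n}.$$

*Proof.* For each face $F$, consider the Gaussian field $(x,\nu)\mapsto Mx+q+\nu$ on $(\operatorname{ri}F\setminus\{0\})\times L^\perp$. Its value at each point has a density, and its Jacobian $\det M_L$ is almost surely nonzero. By the weighted Kac–Rice formula [AzW09, Thms. 6.2 and 6.4], the expectation to be bounded equals

$$\sum_F\int_{\operatorname{ri}F}\int_{N_F}1_{m\ge\kappa}\,\frac{p_s(y)e^{n\theta^2/4}}{\sqrt2}\;\mathbb E\big[\chi|\det M_L|1_{\|W\|\le3}\mid Wx=y\big]\,d\nu\,dx, \tag{2.4}$$

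where $y=-M_0x-q-\nu$, and $\theta,m,\eta$ are evaluated at $Wx=y$. The fraction is the density of $Wx$, whose covariance is $s^2I+xx^T/n$. (The formula is stated for continuous weights. It is an identity between measures and so extends to Borel weights.) Only pairs satisfying

$$m\ge\kappa,\qquad\|y\|\le3\|x\|,\qquad s_1\le s\le s_2,\qquad\Gamma\ge\varepsilon \tag{2.5}$$

contribute.

We first bound the integrand. Let $V\subseteq L$ have codimension at most two. By interlacing and (2.2), passing from $L$ to $V$ multiplies $\det(A-b_*I)$ by at most $K$, changes $G_*$ by $O(1/n)$, and does not increase $S_*$. As $\Delta$ is bounded, Lemma 2.2 gives

$$D(L)\le K\det(A-b_*I)\exp\Big(\frac{nb_*^2}2-\frac{n\Delta^2}{2(1+S_*)}\Big).$$

Let $|b-b_*|\le n^{-1/2}$, so that $b\in J=[-5,\mu-\kappa/2]$, and put $w=y+bx$. Expanding $\|w\|^2$ shows that

$$p_s(y)=p_s(w)\det(A-bI)\,e^{n\Lambda(b)},\qquad\Lambda(b)=b\theta+\frac{b^2}2-\frac1n\log\det(A-bI).$$

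Since $\Lambda'(b_*)=0$ and $\Lambda''=1+S$ is bounded on $J$, we have $n\Lambda(b)\le n\Lambda(b_*)+K$. Also $b_*^2+b_*\theta+\theta^2/4=\Delta^2/4$. Hence the integrand of (2.4) is at most

$$K\pi_0\,p_s(w)\det(A-bI)\exp\Big(-\frac{n(1-S_*)}{4(1+S_*)}\Delta^2\Big)\le K\pi_0\,p_s(w)\det(A-bI)\,e^{-cn\Delta^2}.$$

Next we eliminate the faces. For fixed $b\in J$, the relation $w=-(M_0-bI)x-q-\nu$ says that $x$ is the unique minimizer over $X$ of the strongly convex function

$$\tfrac12\langle x,(M_0-bI)x\rangle+\langle q+w,x\rangle. \tag{2.6}$$

So the maps $(x,\nu)\mapsto w$ send the sets $\operatorname{ri}F\times N_F$ injectively onto disjoint subsets of $\Re^n$, with Jacobian $\det(A-bI)$ in modulus. Average the bound on the integrand over $|b-b_*|\le n^{-1/2}$ and change variables. Then (2.4) is at most

$$K\pi_0\sqrt n\int_{\Re^n}\int_J1_{\mathcal E}(b,w)\,p_s(w)\,e^{-cn\Delta^2}\,db\,dw. \tag{2.7}$$

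Here $x,s,\Delta$ are functions of $(b,w)$, and $\mathcal E$ is the set on which (2.5) holds and $|b-b_*|\le n^{-1/2}$.

Put $\varrho=\|w\|/\sqrt n$ and $U=\|x\|^2/\|w\|^2$. On $\mathcal E$,

$$\frac{\langle w,x\rangle}{\|x\|^2}=\theta+b=-G_*+O(n^{-1/2}),\qquad\frac1U=\eta^2+G_*^2+O(n^{-1/2}). \tag{2.8}$$

In particular $\varrho\le K$. Where $\varrho<s_1/2$ we have $p_s(w)\le p_{s_1}(w)$, so a chi-square tail bound shows that this region contributes at most $K\pi_0\sqrt n\,e^{-cn}$. Elsewhere on $\mathcal E$, $U$ lies in a fixed compact subset of $(0,\infty)$, and

$$p_s(w)=p_\varrho(w)\,e^{-n(\log U+1/U-1)/2}\le p_\varrho(w)\,e^{-cn(U-1)^2}.$$

It remains to show that, for fixed $w$, only a short interval of $b$ matters. The minimizer $x(b)$ of (2.6) is continuous and piecewise rational in $b$. On each piece $x'=Zx$, where $Z=(A-bI)^{-1}P_L$ and $0\preceq Z\preceq(2/\kappa)I$. Define

$$H(b)=b+\frac{\langle w,x(b)\rangle}{\|w\|^2}+\frac{U(b)-1}\kappa .$$

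With $t=\|Zx\|/\|w\|$, we have $U'=2\langle x,Zx\rangle/\|w\|^2\ge\kappa t^2$. Therefore $H'\ge1-t+t^2\ge3/4$ on $J$, and

$$\int_Je^{-cnH(b)^2}\,db\le Kn^{-1/2}.$$

By (2.8), both $|H|$ and $\Gamma$ are $O(|\Delta|+|U-1|+n^{-1/2})$ in the region under consideration. Hence $\Delta^2+(U-1)^2\ge c(\varepsilon^2+H^2)-K/n$ there, and this region contributes to (2.7) at most

$$K\pi_0\,e^{-c\varepsilon^2n}\int_{s_1/2\le\varrho\le K}p_\varrho(w)\,dw .$$

In polar coordinates the last integral equals

$$\frac{2(n/2e)^{n/2}}{(n/2-1)!}\log\frac{2K}{s_1},$$

which is $O(\sqrt n)$ by Stirling's formula. □

We can now describe $X_\kappa^*$.

**THEOREM 2.5.** *There is $\lambda>0$, depending only on $\mu,\bar\mu,\kappa$, such that for all $X,q,M_0$ as in §1 there is an event $\Omega_0\subseteq\{\|W\|\le3\}$ of probability at least $1-Ke^{-cn}$ with the following properties.*

(a) $\mathbb E[\,|X^*_\kappa|\,1_{\Omega_0}]\le K\sqrt n$.

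(b) *On $\Omega_0$, each $x\in X^*_\kappa$ is nondegenerate, and $M\succeq\lambda I$ on a subspace of $L(x)$ of codimension at most one.*

(c) *On $\Omega_0$, each $x\in X^*_\kappa$ with $\mu^2+3m^2\ge4+\kappa$ has $M_L\succeq\lambda I$.*

(d) *For $T>0$, the probability that $\Omega_0$ occurs and $\|M_L^{-1}\|>T$ for some $x\in X^*_\kappa$ is at most $K\sqrt n/T$.*

*Proof.* By Lemma 2.3 and the Cauchy–Schwarz inequality, (2.3) holds with

$$\pi_0=K\sup_{x,y}\mathbb P(\chi=1,\ \|W\|\le3\mid Wx=y)^{1/2}. \tag{2.9}$$

Taking $\chi=1$ proves (a). The relative boundary of $N_F$ is Lebesgue null in $L^\perp$, so the Kac–Rice formula also shows that almost surely all stationary points are nondegenerate. Taking $\chi=1_{\Gamma\ge\varepsilon}$ shows that, outside an event of probability $K\sqrt n\,e^{-c\varepsilon^2n}+2e^{-n/4}$, we have $\|W\|\le3$ and $\Gamma<\varepsilon$ throughout $X_\kappa^*$. The constant $\varepsilon$ is chosen below.

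Fix $x$ and $y$ with $L\ne\{0\}$, $m\ge\kappa$, $\|y\|\le3\|x\|$ and $\Gamma<\varepsilon$, and condition on $Wx=y$. The compression of $W$ to $x^\perp$ keeps its original law. Put

$$\hat x=x/\|x\|,\qquad h=(y-\theta x)/\|x\|,\qquad b=b_*+\delta,\qquad a=\mu-b,$$

where $0<\delta<\kappa/2$ is a small constant. On the set

$$\Sigma_t=\{d\in L:\|d\|=1,\ \langle d,e\rangle=\cos t\}$$

the number $\alpha=\langle d,\hat x\rangle$ is constant, and so is the norm $\beta=\sqrt{1-\alpha^2}$ of $d^\perp=d-\alpha\hat x$. For $d\in\Sigma_t$,

$$\langle d,Md\rangle=b+(\theta+2a)\alpha^2+\langle d,(A-bI)d\rangle+2\alpha\langle h-a\hat x,d\rangle+\langle d^\perp,Wd^\perp\rangle .$$

Apply Lemma 2.1 to the vectors $d^\perp$. In the comparison process we may replace $\langle g,d^\perp\rangle$ by $\langle g,d\rangle$, since the difference has mean zero and does not depend on $d$. Then relax the minimization to all $d\in L$, and use $A-bI\succeq aI$ and $\|h-a\hat x\|^2=\eta^2+a^2$. With probability at least $1-e^{-n\varepsilon^2/4}$, this gives

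$$\min_{\Sigma_t}\langle d,Md\rangle\ge b+(\theta+2a)\alpha^2-\frac{\alpha^2(\eta^2+a^2)}a-\beta^2G(b)-\varepsilon=\alpha^2\Big(m-\frac{\eta^2}a\Big)+\beta^2\big(b-G(b)\big)-\varepsilon. \tag{2.10}$$

We bound the two coefficients. By (2.2), $S(b)\le(1+\kappa)^{-1}(1-\delta/\kappa)^{-2}\le1-\kappa/4$ for small $\delta$. Hence

$$b-G(b)\ge\Delta+\kappa\delta/4\ge\kappa\delta/4-\varepsilon .$$

Since $m+2G_*=\mu-\Delta$,

$$ma-\eta^2=\frac{3m^2+(\mu-\Delta)^2}4-(\eta^2+G_*^2)-m\delta\ge\frac{\mu^2+3m^2-4}4-K(\varepsilon+\delta).$$

Choose $\delta$ small, and then $\varepsilon$ much smaller than $\delta$. The second coefficient in (2.10) then exceeds a positive constant independent of $\varepsilon$. Under the hypothesis of (c), so does the first.

Use (2.10) for $t$ in a grid of mesh at most $\varepsilon$ in $[0,\pi]$ containing $0,\pi/2,\pi$. The value $t=\pi/2$ has $\alpha=0$ and gives $M_{L'}\succeq\lambda I$. Every unit vector of $L$ is within $\varepsilon$ of some $\Sigma_t$ from the grid. So when $\|W\|\le3$, the hypothesis of (c) gives $M_L\succeq\lambda I$.

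Let $\chi$ indicate that $\Gamma<\varepsilon$ and one of these two conclusions fails. Then (2.9) is at most $Ke^{-cn}$. Lemma 2.4, applied with its parameter $\varepsilon$ equal to zero, and Markov's inequality now give an event $\Omega_0$ on which (b) and (c) hold, with $L'$ as the subspace in (b).

For (d) we may assume $T\ge1/\lambda$, the bound being trivial otherwise. Let $\chi$ indicate that $M_{L'}\succeq\lambda I$ and $\|M_L^{-1}\|>T$. By interlacing, the eigenvalue of $M_L$ of modulus below $1/T$ is the lowest one. When $\|W\|\le3$, the product of the others is at most $K\det M_{L'}$. Since $M_{L'}$ is independent of $Wx$, (2.3) holds with $\pi_0=K/T$. Apply Lemma 2.4 once more. □

The proof also yields a relation that involves neither $X$ nor $q$. If $M_0=\mu I$, then $\dim L=na_*G_*$, so $\Gamma<\varepsilon$ gives

$$\frac{\dim L(x)}n=\frac{\mu^2-m^2}4+O(\varepsilon).$$

Thus the Rayleigh quotient of a point of $X^*_\kappa$ determines the dimension of its face, to leading order.

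## 3. Uniqueness, error bound and convergence of matrix splitting.

We now bring in the width of $X$. In this section $c,K,\lambda$ depend only on $\mu,\bar\mu,\omega$. When $X^*$ is finite and nondegenerate, put

$$T^*=\max_{x\in X^*}\|M_{L(x)}^{-1}\|.$$

**THEOREM 3.1.** *Let $0\le\omega\le1$, $\omega(X)\le\omega$ and $\mu>2\omega$. There is an event $\Omega$ of probability at least $1-Ke^{-cn}$ with the following properties.*

(a) *On $\Omega$, $f$ attains its minimum over $X$, and $X^*$ is a finite set of nondegenerate points of index zero or one. Those of index zero outnumber the others by exactly one.*

(b) $\mathbb E[\,|X^*|\,1_\Omega]\le K\sqrt n$, *and* $\mathbb P(\Omega\cap\{T^*>T\})\le K\sqrt n/T$ *for all $T>0$.*

(c) *If $\mu>\mu_*(\omega)$, then on $\Omega$ the global minimizer is the only stationary point, and $T^*\le1/\lambda$.*

*Proof.* Choose $\kappa\le\min\{1,(\mu-2\omega)/2\}$. The number $\mu_*(\omega)$ is the larger root in $\mu$ of $\mu^2+3(\mu-2\omega)^2=4$. So in case (c) we may also require $\mu^2+3(\mu-2\omega-\kappa)^2\ge4+\kappa$. For $n<4/\kappa^2$ take $\Omega=\emptyset$ and enlarge $K$.

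By Lemma 2.1, with probability at least $1-e^{-n\kappa^2/4}$ every $x\in X\setminus\{0\}$ has $m\ge\mu-2\omega-\kappa\ge\kappa$. Let $\Omega$ be the intersection of this event with $\Omega_0$. On $\Omega$ we have $\langle x,Mx\rangle\ge\kappa\|x\|^2$ on $X$. Hence $f$ is coercive on $X$ and $X^*=X^*_\kappa$. Theorem 2.5 gives (b) and all of (a) except the last sentence.

Near a nondegenerate stationary point $x^*$, the projection is affine and

$$R(x)=(I-P_L+P_LM)(x-x^*). \tag{3.1}$$

This matrix has determinant $\det M_L$, so the local degree of $R$ is $+1$ at index zero and $-1$ at index one. Deform $M$ linearly to $I$. The inequality $\langle x,Mx\rangle\ge\kappa\|x\|^2$ on $X$ persists, so (2.1) keeps the zeros of $R$ bounded. At the end of the deformation, $R(x)=x-\bar x$. The total degree is therefore one, which completes (a).

In case (c), Theorem 2.5(c) shows that every index is zero and $T^*\le1/\lambda$. By (a), there is only one stationary point. □

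Next consider the algorithm of [LuT92]. Let $M=B+C$, where the symmetric part of $B-C$ has least eigenvalue $\gamma>0$ and the subproblems below are solvable (a regular Q-splitting). Fix $\sigma\in(0,\gamma/2]$. From any $x^0\in X$, the iterates satisfy

$$x^{r+1}=[x^{r+1}-Bx^{r+1}-Cx^r-q+h^r]^+,\qquad\|h^r\|\le(\gamma/2-\sigma)\|x^{r+1}-x^r\|. \tag{3.2}$$

By [LuT92, (3.11) and Thm. 3.2],

$$f(x^r)-f(x^{r+1})\ge\sigma\|x^{r+1}-x^r\|^2, \tag{3.3}$$

and the iterates converge to a point of $X^*$ if $f$ is bounded below on $X$.

**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, the following hold on $\Omega$.*

(a) $d(x,X^*)\le K(1+T^*)\|R(x)\|$ *for all $x\in X$ with $\|R(x)\|$ sufficiently small.*

(b) *Every sequence (3.2) converges to some $x^*\in X^*$, and for all sufficiently large $r$,*

$$f(x^{r+1})-f(x^*)\le\frac{\Theta}{1+\Theta}\big(f(x^r)-f(x^*)\big),\qquad\Theta=\frac{T^*(\|C\|+\gamma/2)^2}{2\sigma}.$$

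*If $\mu>\mu_*(\omega)$, then $x^*$ is the global minimizer and $T^*$ may be replaced by $1/\lambda$.*

*Proof.* By [LuT92, Thm. 2.3], a point of $X$ with small enough residual lies in a neighborhood where (3.1) holds. The matrix in (3.1) is block triangular with diagonal blocks $M_L$ and $I$. Its inverse has norm at most $1+(1+\|M\|)T^*$, which proves (a).

For (b), the vector being projected in (3.2) converges to $x^*+\nu$, with $\nu\in\operatorname{ri}N_F$. So eventually $x^{r+1}\in\operatorname{ri}F$ and $P_L(Bx^{r+1}+Cx^r+q-h^r)=0$. For such $r$, the error $d=x^{r+1}-x^*$ lies in $L$ and satisfies

$$M_Ld=P_L\big(C(x^{r+1}-x^r)+h^r\big).$$

By (3.2) and (3.3),

$$f(x^{r+1})-f(x^*)=\tfrac12\langle d,M_Ld\rangle\le\tfrac12T^*\|M_Ld\|^2\le\Theta\big(f(x^r)-f(x^{r+1})\big).$$

Rearranging proves (b). The last assertion is Theorem 3.1(c). □

For exact gradient projection, with $B=(\bar\mu+3)I$, the asymptotic rate for $\mu>\mu_*(\omega)$ is therefore bounded away from one uniformly in $n$, $X$ and $q$.

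It is essential that $q$ not depend on $W$. Let $X$ be the orthant, $M_0=\mu I$ with $\mu<2$, and $q=-M(1,\dots,1)^T$. Then $(1,\dots,1)^T$ is stationary, and any error bound requires $\tau\ge\|M^{-1}\|$, which tends to infinity in probability. So no constant valid for all $q$, such as the one obtained from Hoffman's lemma in [LuT92], can give Theorem 3.2(a).

## 4. Sharpness.

The condition $\mu>2\omega$ in Theorem 3.1(a) cannot be lowered. Let $X$ be a subspace of dimension $\lfloor\omega^2n\rfloor$ and $M_0=\mu I$ with $\mu<2\omega$. By the semicircle law, with probability tending to one $f$ is unbounded below and the stationary point has index proportional to $n$. The next theorem shows that $\mu_*$ and the count $\sqrt n$ are also exact.

**THEOREM 4.1.** *Let $0<\omega\le1$, $0<\mu<\mu_*(\omega)$, $M_0=\mu I$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$, there are a vector $q$ and a polytope $X$ with $0\notin X$ and $\omega(X)\le\omega$ on which $f$ has at least $c\sqrt n$ local minimizers with probability at least $1-\epsilon$.*

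*Proof.* Write $x=(\rho,u)\in\Re\times\Re^{n-1}$. For $\rho,r>0$ put $b=r/\sqrt{\rho^2+r^2}$ and

$$V_n(\rho,r)=\min_{\|u\|\le r}\tfrac12\langle x,Mx\rangle,\qquad Q(\rho,r)=\tfrac\mu2(\rho^2+r^2)-r\sqrt{\rho^2+r^2}.$$

We first claim that, on any compact subset of $(0,\infty)^2$,

$$\sup\|\nabla V_n-\nabla Q\|=O(n^{-1/2})\quad\text{in probability}. \tag{4.1}$$

Let $W'$ be $W$ without its first row and column, and let $h$ be the first column without $W_{11}$. Put $\psi_n(z)=\langle h,(zI+W')^{-1}h\rangle$ and $\psi(z)=(z-\sqrt{z^2-4})/2$. Fix a compact interval in $(2,\infty)$. With probability tending to one, it lies to the right of $\|W'\|$.

Given such a $W'$, the function $\psi_n$ and its first two derivatives have variance $O(1/n)$ on the interval. By the one-dimensional Sobolev inequality, $\psi_n$ and $\psi_n'$ are uniformly within $O(n^{-1/2})$ of their conditional means, in probability. These means are $n^{-1}\operatorname{tr}(zI+W')^{-1}$ and its derivative. They are within $O(n^{-1/2})$ of $\psi$ and $\psi'$, because the spectral distribution of $W'$ is within Kolmogorov distance $n^{-1+o(1)}$ of the semicircle law with probability tending to one [EYY12].

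Suppose $z>\max\{\mu,\|W'\|\}$ solves $-\psi_n'(z)=r^2/\rho^2$. Then $u=-\rho(zI+W')^{-1}h$ has norm $r$ and satisfies the global optimality conditions for the ball, with multiplier $z-\mu$. Consequently

$$V_n=\tfrac12\big[(\mu+W_{11}-\psi_n(z))\rho^2-(z-\mu)r^2\big],\qquad\nabla V_n=\big((\mu+W_{11}-\psi_n(z))\rho,\ -(z-\mu)r\big).$$

With $\psi$ in place of $\psi_n$ and $0$ in place of $W_{11}$, the root is $z=b+1/b>2>\mu$, and these formulas give $Q$ and $\nabla Q$. Since $\psi''>0$, the root for $\psi_n$ exists and differs from $b+1/b$ by $O(n^{-1/2})$, uniformly and in probability. This proves (4.1).

Next we construct $X$. A computation in polar coordinates gives

$$\det\nabla^2Q=\frac{\mu^2+3(\mu-2b)^2-4}4,\qquad\partial_rQ=-(1+b^2-\mu b)\sqrt{\rho^2+r^2}<0 .$$

There is $b_0\in(0,\omega)$ at which the determinant is negative. Indeed, take $b_0=\mu/2$ if $\mu<2\omega$, and $b_0$ slightly below $\omega$ otherwise. Choose a point $(\rho_0,r_0)$ with $b=b_0$, and a direction $d=(1,d_2)$ with $\langle d,\nabla^2Q\,d\rangle<0$ there. Put $p=\langle\nabla Q(\rho_0,r_0),d\rangle$.

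The level curve of $Q-p\rho$ through this point is locally a graph $r(\rho)$ tangent to $d$. At $\rho_0$,

$$r''=-\langle d,\nabla^2Q\,d\rangle/\partial_rQ<0 .$$

Choose a short interval $I$ about $\rho_0$ and constants $c_1>0$, $b_1<\omega$ such that $r$ is concave on $I$ and, along every chord of its graph, $b\le b_1$ and $Q$ has second derivative at most $-8c_1$ with respect to $\rho$.

Divide $I$ into $N$ pieces of length $\ell$, and let $r_N$ be the piecewise affine interpolant of $r$. Let $\mathcal P$ be a polytope in $\Re^{n-1}$ lying between the balls of radii $1-n^{-2}$ and $1$ about the origin. Set

$$X=\{(\rho,u):\rho\in I,\ u\in r_N(\rho)\mathcal P\},\qquad q=(-p,0).$$

As $r_N$ is concave, $X$ is a polytope. On it $\|u\|\le b_1\|x\|$, so $\omega(X)\le b_1+n^{-1/2}\le\omega$ for large $n$.

Let $\Phi(\rho)$ be the minimum of $f$ over the slice of $X$ at $\rho$. When $\|W\|\le3$,

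$$\Phi(\rho)=V_n(\rho,r_N(\rho))-p\rho+O(n^{-2}).$$

The function $Q(\rho,r_N(\rho))-p\rho$ takes one common value at the nodes and exceeds it by at least $c_1\ell^2$ at the midpoints. By (4.1) there is $K$ such that, with probability at least $1-\epsilon$, every node $\rho_j$ in the interior of $I$ satisfies

$$\Phi(\rho_j\pm\ell/2)-\Phi(\rho_j)\ge c_1\ell^2-K\ell n^{-1/2}-Kn^{-2}.$$

The right side is positive when $N$ is a sufficiently small multiple of $\sqrt n$. The minimum of $f$ over each slab $X\cap\{|\rho-\rho_j|\le\ell/2\}$ is then attained where $|\rho-\rho_j|<\ell/2$. This gives $N-1$ distinct local minimizers on $X$. □

## 5. Concluding remarks.

In model (1.2), the worst polyhedron of width at most $\omega\in(0,1)$ typically has one stationary point when $\mu>\mu_*(\omega)$, and on the order of $\sqrt n$ when $2\omega<\mu<\mu_*(\omega)$. In both ranges the error bound constant is controlled independently of the constraints.

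Theorem 3.2 is local, as are the corresponding results of [LuT92]. We have not estimated the radius of the error bound, or the number of iterations before the stated rate takes effect. Both would require control of approximate stationary points, which Lemma 2.4 does not provide.

Several other questions remain. We do not know the largest typical number of stationary points when $\mu<2\omega$. The polytopes of §4 have very many facets, and a particular polyhedron may have a uniqueness threshold below $\mu_*$. It would be useful to know whether the order $\sqrt n$ can be reached with $O(n)$ constraints. Finally, the proofs use both the symmetry and the Gaussian law of $W$, and we have not removed either assumption.
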